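\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Stabilization of Linear Mean-field Systems with Delay:\\
A Short Proof of the Riccati Criterion\\ and a Correction for Singular Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Qi, Li and Zhang stated that an exactly observable linear mean-field system with input delay and positive semi-definite weights is mean-square stabilizable if and only if its coupled algebraic Riccati equations have a unique positive definite solution. We make two contributions under the same assumptions. 1) We show that the ``only if'' part can fail for singular control weights, and that it holds for a stabilizable system exactly when an explicit algebraic condition is satisfied. The condition is automatic for positive definite control weights. 2) We give a short proof of the corrected criterion, including the ``if'' part, the optimal stabilizing controller and the optimal cost as originally stated. The Riccati solution is found by maximizing a trace over a compact set of matrices, and no finite horizon theory is needed.
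\end{abstract}

\section{Introduction}

The subject of this paper is the stabilization and linear quadratic (LQ) control of stochastic mean-field systems whose input acts after a delay. For deterministic systems, Artstein \cite{Art} removed the delay by predicting the state. With multiplicative noise the prediction error depends on the control, and the Riccati equation has to be modified. Zhang-Xu \cite{ZX} did this for It\^o systems, and Xu-Zhang \cite{XZ} considered several delays.

For mean-field systems without delay, Yong \cite{Yong} solved the finite horizon LQ problem, Huang-Li-Yong \cite{HLY} treated the infinite horizon, and Qi-Zhang \cite{QZ} studied stabilization under exact observability. Recently Sun-Yuan-Zuo \cite{SYZ} showed that the criteria depend on whether random initial states are admitted.

The closest work is Ma-Qi-Li-Zhang \cite{MQLZ}, which we quote from its arXiv version. Its main theorem characterizes stabilizability of mean-field systems with delay by coupled algebraic Riccati equations. The proof, which is the only one we know of, begins with a maximum principle and solves delayed forward-backward equations on a finite horizon. It then bounds the solutions of Riccati differential equations through an infinite-dimensional model, and passes to the limit with Barbalat's lemma.

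Our proof uses none of these steps. We relax the Riccati equations to linear matrix inequalities, whose solutions we call subsolutions, and make three observations. First, one application of It\^o's formula bounds all subsolutions of a stabilizable system, and the same computation gives optimality and uniqueness. Second, a subsolution of largest trace solves the equations, since otherwise it could be increased explicitly. Third, the controller cannot react to the noise of the last $h$ time units, so finite cost forces the diffusion coefficient to be square integrable. This reduces mean-square stability to the stability of two matrices.

The statement also needs a correction. In \cite{MQLZ} the control weights are only positive semi-definite. The system $\dot x(t)=u(t-h)$ with $Q=1$, $R=0$ is then admitted and is stabilizable, but its Riccati equation reads $0=1$. Under the assumptions of \cite{MQLZ}, we prove that a unique positive definite solution exists if and only if the system is stabilizable and condition (H) below holds. Thus the original theorem is proved in every case in which it is true. This includes all positive definite control weights.

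Several ingredients are borrowed. The splitting into mean and fluctuation is standard \cite{Yong,HLY}. The functional $V$ of Appendix A extends the Lyapunov functional of \cite{ZX,MQLZ} to subsolutions, and the use of both $Z_1$ and $P$ as unknowns appears in \cite{ZX,XZ}. The view of Riccati solutions as extremal points of a matrix inequality is due to Willems \cite{Wil}. Trace maximization was used for delay-free stochastic systems by Ait Rami-Zhou \cite{AZ} and in \cite{HLY}. Condition (H) and the rank property behind Lemma \ref{l3} have deterministic antecedents in singular LQ theory \cite{Sch,WKS} and in the work of Richardson-Kwong \cite{RK} on positive definite Riccati solutions.

Section 2 contains the problem and the results, Section 3 gives two examples, and Section 4 concludes. The proofs are collected in the Appendix.

\medskip
\textbf{Notation}: $M'$, $M^*$ and $M^\dag$ are the transpose, conjugate transpose and Moore-Penrose inverse of $M$. For a symmetric matrix $W$ and a real or complex vector $\xi$, we write $W[\xi]=\xi^*W\xi$. A matrix is Hurwitz if its eigenvalues have negative real parts. $\F_t$ is the augmented filtration of the initial state and the Brownian motion, with $\F_t=\F_0$ for $t<0$, and $\hat x(t|r)=\E[x(t)|\F_r]$. A process $f$ is in $L^2$ if $\int_0^\infty\E|f|^2dt<\infty$. The index $i$ takes the values $1,2$.

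\section{Infinite Horizon Problem}

\subsection{Problem Statement}

Fix $h>0$. The state $x(t)\in\mathbb R^n$ and the input $u(t)\in\mathbb R^m$ obey
\begin{equation}\label{sys}
\begin{aligned}
dx(t)={}&\{Ax(t)+\bar A\,\E x(t)+Bu(t-h)+\bar B\,\E u(t-h)\}\,dt\\
&+\{Cx(t)+\bar C\,\E x(t)+Du(t-h)+\bar D\,\E u(t-h)\}\,dw(t),
\end{aligned}
\end{equation}
with $x(0)=x_0$ and $u=\mu$ on $[-h,0)$. Here $w$ is a scalar Brownian motion. As in \cite{MQLZ}, $x_0$ may be random; it is square integrable and independent of $w$. The history $\mu$ is bounded, continuous and $\F_0$-measurable. A control is a progressively measurable process with $\E\int_0^T|u|^2dt<\infty$ for all finite $T$. Its cost is
\begin{equation}\label{cost}
J=\E\int_0^\infty\big(Q[x]+\bar Q[\E x]+R[u]+\bar R[\E u]\big)\,dt .
\end{equation}

For each letter $X\in\{A,B,C,D,Q,R\}$ put $X_1=X$ and $X_2=X+\bar X$. Set
\[
x_1=x-\E x,\quad x_2=\E x,\quad v_1(t)=u(t-h)-\E u(t-h),\quad v_2(t)=\E u(t-h),
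\]
and $\hat x_i(t)=\E[x_i(t)|\F_{t-h}]$. Then \eqref{sys} and \eqref{cost} become
\begin{gather}
dx_1=(A_1x_1+B_1v_1)\,dt+\sigma\,dw,\qquad \dot x_2=A_2x_2+B_2v_2,\qquad
\sigma=\sum_i(C_ix_i+D_iv_i),\label{split}\\
J=\int_0^\infty\ell\,dt-\sum_i\E\int_0^hR_i[v_i]\,dt,\qquad
\ell=\sum_i\E\big(Q_i[x_i]+R_i[v_i]\big).\label{ell}
\end{gather}

\begin{definition}
A control is \emph{stabilizing} for given initial data $(x_0,\mu)$ if $\E|x(t)|^2\to0$ as $t\to\infty$. System \eqref{sys} is \emph{stabilizable} if all initial data admit a stabilizing control. No feedback form, decay rate or finite cost is required.
\end{definition}

The assumptions are those of \cite{MQLZ}, and they are in force throughout.

\begin{assumption}\label{a1}
$Q_i\ge0$ and $R_i\ge0$.
\end{assumption}

\begin{assumption}[exact observability]\label{a2}
For zero input and any $T>0$, if $Q_1x_1=Q_2x_2=0$ a.s.\ on $[0,T]$, then $x_0=0$.
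\end{assumption}

\begin{problem}\label{p1}
Decide whether \eqref{sys} is stabilizable and, if so, minimize $J$ over the stabilizing controls.
\end{problem}

\subsection{Riccati Equations and Subsolutions}

The equations of \cite{MQLZ}, for symmetric $P$ and $\bar P$, are
\begin{equation}\label{are}
\begin{aligned}
0&=Q+A'P+PA+C'PC-\Pi(h),\\
0&=\bar Q+\bar A'Z_1+Z_1\bar A+A_2'\bar P+\bar PA_2+C_2'PC_2-C'PC+\Pi(0)-\bar\Pi(0),
\end{aligned}
\end{equation}
where $Z_1=P-\int_0^h\Pi(\theta)d\theta$, $Z_2=Z_1+\bar P$, and
\begin{gather}
\Pi(\theta)=e^{A'\theta}M_1'\Upsilon_1^\dag M_1e^{A\theta},\qquad
\bar\Pi(0)=M_2'\Upsilon_2^\dag M_2,\notag\\
M_i=B_i'Z_i+D_i'PC_i,\qquad \Upsilon_i=R_i+D_i'PD_i.\label{MU}
\end{gather}
They include the regular condition $\Upsilon_i\Upsilon_i^\dag M_i=M_i$. A solution is \emph{positive definite} if $P,Z_1,Z_2>0$; then $P+\bar P\ge Z_2>0$ as well.

From now on we treat $(Z_1,Z_2,P)$ as three independent real symmetric matrices. Keep \eqref{MU} and define
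\[
N_i=A_i'Z_i+Z_iA_i+Q_i+C_i'PC_i,\quad
L_i=\begin{pmatrix}N_i&M_i'\\ M_i&\Upsilon_i\end{pmatrix},\quad
\Gamma_i=Z_i+\int_0^he^{A_i's}N_ie^{A_is}ds .
\]
Equivalently,
\begin{gather}
L_i[\xi,\eta]=2\re\,\xi^*Z_i(A_i\xi+B_i\eta)+Q_i[\xi]+R_i[\eta]+P[C_i\xi+D_i\eta],\label{L}\\
\Gamma_i=e^{A_i'h}Z_ie^{A_ih}+\T_i(P),\qquad
\T_i(W):=\int_0^he^{A_i's}(Q_i+C_i'WC_i)e^{A_is}ds.\label{Gam}
\end{gather}
Since $\Pi(h)-\Pi(0)=\int_0^h(A'\Pi+\Pi A)d\theta$, the first equation in \eqref{are} says that $N_1=\Pi(0)$. The second says that $N_2-N_1=\bar\Pi(0)-\Pi(0)$. So the Riccati equations are equivalent to
\begin{equation}\label{ric}
N_i=M_i'\Upsilon_i^\dag M_i,\qquad \Upsilon_i\Upsilon_i^\dag M_i=M_i,\qquad P=\Gamma_1 .
\end{equation}

Put $K_i=-\Upsilon_i^\dag M_i$, $F_i=A_i+B_iK_i$ and $S_i=N_i-M_i'\Upsilon_i^\dag M_i$. Under the regular condition,
\begin{equation}\label{square}
L_i[\xi,\eta]=S_i[\xi]+\Upsilon_i[\eta-K_i\xi].
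\end{equation}
For a solution of \eqref{ric} we have $S_i=0$, and $\eta=K_i\xi$ gives
\begin{equation}\label{lyap}
F_i'Z_i+Z_iF_i+H_i=0,\qquad H_i:=Q_i+K_i'R_iK_i+(C_i+D_iK_i)'P(C_i+D_iK_i).
\end{equation}

\begin{definition}
A \emph{subsolution} is a triple $Z_1,Z_2,P\ge0$ with $L_1\ge0$, $L_2\ge0$ and $P\le\Gamma_1$. Its \emph{trace} is $\tr(Z_1+Z_2+P)$.
\end{definition}

The subsolutions form a closed convex set. It contains $(0,0,0)$ and, by \eqref{square}, every positive definite solution.

Let $\varepsilon_1$ be a fair random sign independent of $w$, and let $\varepsilon_2=1$. We call $x_0=\varepsilon_i\xi$, $\mu=0$, with $\xi\in\mathbb R^n$, the \emph{test data} $(i,\xi)$.

\begin{lemma}\label{l1}
Fix a subsolution and put $\gamma=\tr(\Gamma_1+\Gamma_2)$. For any initial data and control there is a function $V$ with $0\le V(t)\le\gamma\,\E|x(t)|^2$ such that, for $T\ge h$,
\begin{equation}\label{key}
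V(T)+\int_0^T\ell\,dt\ \ge\ G+\sum_i\E\int_h^TL_i[\hat x_i,v_i]\,dt,
\end{equation}
with equality if $P=\Gamma_1$. Here
\[
G=\sum_i\E\Big(Z_i[x_i(0)]+\int_0^hL_i[\hat x_i,v_i]\,dt\Big)
\]
does not depend on the control, and $G=\Gamma_i[\xi]$ for the test data $(i,\xi)$.
\end{lemma}

\noindent\textit{Proof}. This is proved in Appendix A.

\begin{lemma}\label{l2}
{\rm(a)} If $W\ge0$ and $\ker W\subset\ker\T_1(W)$, then $W>0$.

{\rm(b)} If $\int_0^\infty\ell\,dt<\infty$, then $\sigma$ and $x_1-\hat x_1$ are in $L^2$.
\end{lemma}

\noindent\textit{Proof}. This is proved in Appendix B.

\subsection{Solution to Problem \ref{p1}}

\emph{Condition} (H) consists of the following two requirements, for $i=1,2$.
\begin{itemize}
\item[(H1)] $\ker R_i\cap\ker D_i\subset\ker B_i$.
\item[(H2)] There are no complex $\lambda,\xi,\eta$ with $\re\lambda\le0$, $\xi\ne0$ and
\[
A_i\xi+B_i\eta=\lambda\xi,\qquad C_i\xi+D_i\eta=0,\qquad Q_i\xi=0,\qquad R_i\eta=0 .
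\]
\end{itemize}
The first excludes inputs that move the state without cost or noise. The second excludes bounded modes without cost or noise.

The next lemma gives two ways to increase a subsolution. Define the subspace
\[
\mathcal E_i(\lambda)=\{(A_i-\lambda I)\xi+B_i\eta:\ (\xi,\eta)\in\ker L_i\}\subset\mathbb C^n .
\]

\begin{lemma}\label{l3}
Each of the following operations takes a subsolution to a subsolution:
\begin{itemize}
\item[\rm(O1)] replacing $P$ by $\Gamma_1$;
\item[\rm(O2)] adding $\delta\re(\zeta\zeta^*)$ to one $Z_i$, where $\zeta\perp\mathcal E_i(\lambda)$ for some $\lambda$ with $\re\lambda>0$, and $\delta>0$ is any sufficiently small number.
\end{itemize}
If {\rm(H1)} holds and neither operation can change a given subsolution, then it solves \eqref{ric}, $P>0$, and the eigenvalues of $F_1$ and $F_2$ have real parts $\le0$.
\end{lemma}

\noindent\textit{Proof}. This is proved in Appendix C.

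\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} and condition {\rm(H)} hold, and let \eqref{sys} be stabilizable. Then there is a subsolution of largest trace, and it is a positive definite solution of \eqref{are}.
\end{theorem}

\noindent\textit{Proof}. This is proved in Appendix D.

\medskip
We can now state the criterion in its exact form.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold. Equations \eqref{are} have a unique positive definite solution if and only if system \eqref{sys} is stabilizable and {\rm(H)} holds. In that case the feedback
\begin{equation}\label{fb}
u(t-h)=K_1\hat x(t|t-h)+(K_2-K_1)\,\E x(t),\qquad t\ge h,
\end{equation}
is stabilizing for all initial data and minimizes $J$ over the stabilizing controls. The minimum is
\begin{equation}\label{Jstar}
J^*=\sum_i\E\Big\{Z_i[x_i(0)]+\int_0^h\big(N_i[\hat x_i]+2x_i'M_i'v_i+P[D_iv_i]\big)\,dt\Big\},
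\end{equation}
where $N_1=\Pi(0)$ and $N_2=\bar\Pi(0)$.

If $R>0$ and $R+\bar R>0$, then {\rm(H)} holds automatically, and \eqref{fb} is optimal among all controls.
\end{theorem}

\noindent\textit{Proof}. This is proved in Appendix E.

\begin{remark}
Expanding $x_i$ and $v_i$ in \eqref{Jstar} gives the cost formula of \cite{MQLZ}. Condition (H) is not an extra hypothesis for the ``if'' part of their theorem, or for the controller and the cost. For the ``only if'' part it is the weakest possible hypothesis, because the conclusion implies it.
\end{remark}

\section{Examples}

The following examples show that neither half of (H) follows from Assumptions \ref{a1} and \ref{a2} and stabilizability. In both, the barred coefficients vanish and $R=0$.

First take $n=m=1$, $A=C=0$ and $B=Q=1$. Assumption \ref{a2} and (H2) hold because $Q>0$. If $D=0$, then (H1) fails. The feedback $u(t-h)=-\hat x(t|t-h)$ gives $\dot x=-x$ for $t\ge h$, so the system is stabilizable. However $\Upsilon_1=0$ and $\Pi\equiv0$, so the first equation in \eqref{are} reads $0=1$. If instead $D\ne0$, then (H) holds although $R=0$, and \eqref{ric} gives
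\[
Z_1=Z_2=\tfrac12\big(D^2+\sqrt{D^4+4D^2h}\big),\qquad P=Z_1+h,\qquad K_1=K_2=-1/Z_1 .
\]

Next take
\[
A=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\quad
C=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
B=D=\begin{pmatrix}1\\0\end{pmatrix},\quad
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The control $u=0$ is stabilizing. With zero input, the first coordinate vanishes on an interval only if the second does, so Assumption \ref{a2} holds. Also (H1) holds, and $\Upsilon_i>0$ whenever $P>0$. But $\lambda=-1$, $\xi=(0,1)'$, $\eta=-1$ violate (H2). There is no positive definite solution, since it would satisfy $0\le L_1[\xi,\eta]=-2Z_1[\xi]<0$.

\section{Conclusion}

For exactly observable mean-field systems with a positive input delay and positive semi-definite weights, unique positive definite solvability of the Riccati equations is equivalent to stabilizability together with (H). The proof rests on one It\^o computation and a finite-dimensional maximization. When the solution exists, it is therefore the optimizer of a semi-definite program. The finite horizon results of \cite{MQLZ} are neither used nor reproved.

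\section{Appendix}

\subsection{Appendix A: Proof of Lemma \ref{l1}}

Put $\sigma=0$ at negative times, $\tilde x(t|r)=x_1(t)-\E[x_1(t)|\F_r]$, and $\tilde x(t)=\tilde x(t|t-h)=x_1(t)-\hat x_1(t)$. If $t-h\le r\le t$, the input $v_1$ is $\F_r$-measurable up to time $t$. Variation of constants in \eqref{split} then gives $\tilde x(t|r)=\int_r^te^{A(t-s)}\sigma(s)\,dw(s)$. By the It\^o isometry, for every symmetric $W$,
\begin{equation}\label{iso}
\E\,W[\tilde x(t|r)]=\int_0^{t-r}\E\,W[e^{As}\sigma(t-s)]\,ds .
\end{equation}

Let $N(\theta)=e^{A'\theta}N_1e^{A\theta}$ and define
\[
V(t)=\sum_i\E\,Z_i[x_i(t)]+U(t),\qquad
U(t)=\int_0^h\E\,N(\theta)[\tilde x(t|t+\theta-h)]\,d\theta .
\]
Since $L_i\ge0$, we have $N_i\ge0$ and $0\le Z_i\le\Gamma_i$. Orthogonality of conditional expectations gives $0\le U\le\E(\Gamma_1-Z_1)[x_1]$. Hence $0\le V\le\sum_i\E\,\Gamma_i[x_i]\le\gamma\,\E|x|^2$.

By \eqref{iso} and the substitution $r=\theta+s$, $\tau=t-s$,
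\[
U(t)=\int_0^h\!\!\int_0^{h-\theta}\E\,N(\theta+s)[\sigma(t-s)]\,ds\,d\theta
=\int_0^h\!\!\int_{t-r}^t\E\,N(r)[\sigma(\tau)]\,d\tau\,dr .
\]
So $U$ is locally absolutely continuous and $U(0)=0$. By \eqref{iso} again, for almost every $t$,
\[
\dot U=\E(\Gamma_1-Z_1)[\sigma]-\E\,N_1[\tilde x].
\]
The two summands of $\sigma$ are its centred part and its mean, so $\E\,P[\sigma]=\sum_i\E\,P[C_ix_i+D_iv_i]$. It\^o's formula and \eqref{L} therefore give
\[
\frac d{dt}\sum_i\E\,Z_i[x_i]+\ell=\sum_i\E\,L_i[x_i,v_i]+\E(Z_1-P)[\sigma].
\]
Now $x_2=\hat x_2$. Also $\E\,L_1[x_1,v_1]=\E\,L_1[\hat x_1,v_1]+\E\,N_1[\tilde x]$, because $\hat x_1(t)$ and $v_1(t)$ are $\F_{t-h}$-measurable. Adding the last two displays, we obtain
\[
\dot V+\ell=\sum_i\E\,L_i[\hat x_i,v_i]+\E(\Gamma_1-P)[\sigma].
\]
Integration over $[0,T]$ proves \eqref{key} and the case of equality.

For the test data $(i,\xi)$ and $0\le t<h$, we have $v_1=v_2=0$, $\hat x_i(t)=\varepsilon_ie^{A_it}\xi$ and $\hat x_{3-i}(t)=0$. Thus $G=\Gamma_i[\xi]$. \qed

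\subsection{Appendix B: Proof of Lemma \ref{l2}}

(a) The space $\mathcal N=\ker\T_1(W)$ consists of the $\xi\in\mathbb R^n$ with $Qe^{As}\xi=0$ and $WCe^{As}\xi=0$ for $0\le s\le h$. Differentiating in $s$ gives $A\mathcal N\subset\mathcal N$. Setting $s=0$ gives $Q\mathcal N=0$ and $C\mathcal N\subset\ker W\subset\mathcal N$. For $\xi\in\mathcal N$, the zero-input trajectory from $\varepsilon_1\xi$ has mean zero and solves $dx=Ax\,dt+Cx\,dw$, so it stays in $\mathcal N$. Assumption \ref{a2} gives $\xi=0$. Hence $\ker W\subset\mathcal N=\{0\}$.

(b) Among the matrices $W\ge0$ with $\int_0^\infty\E\,W[\sigma]\,dt<\infty$, choose one of largest rank. At time $t$, both $x_1-\tilde x$ and $\sigma-C\tilde x$ are $\F_{t-h}$-measurable. By \eqref{iso}, Tonelli's theorem and orthogonality,
\[
\int_0^\infty\E\,\T_1(W)[\sigma]\,dt=\int_0^\infty\E(Q+C'WC)[\tilde x]\,dt
\le\int_0^\infty\big(\ell+\E\,W[\sigma]\big)\,dt<\infty .
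\]
So $W+\T_1(W)$ is another such matrix, and maximality of the rank gives $\ker W\subset\ker\T_1(W)$. By (a), $W>0$. Thus $\sigma\in L^2$, and $\tilde x\in L^2$ by \eqref{iso}. \qed

\subsection{Appendix C: Proof of Lemma \ref{l3}}

By \eqref{L} and \eqref{Gam}, $L_i$ is nondecreasing in $P$, and $\Gamma_1$ is nondecreasing in $P$ and $Z_1$. This settles (O1). For (O2) it remains only to check that $L_i\ge0$ is preserved.

Put $a=\zeta^*\xi$ and $b=\zeta^*\big((A_i-\lambda I)\xi+B_i\eta\big)$. The linear form $b$ vanishes on $\ker L_i$, so $L_i[\xi,\eta]\ge c|b|^2$ for some $c>0$. By \eqref{L}, the new value of $L_i$ at real $\xi,\eta$ is
\[
L_i[\xi,\eta]+2\delta\re\big(\bar a(\lambda a+b)\big)\ \ge\ c|b|^2-2\delta|a||b|+2\delta(\re\lambda)|a|^2 .
\]
This is nonnegative for $0<\delta\le2c\re\lambda$.

Now suppose that neither operation can change the triple. Then $P=\Gamma_1$, and $\mathcal E_i(\lambda)=\mathbb C^n$ whenever $\re\lambda>0$. Since $P=\Gamma_1\ge\T_1(P)\ge0$, Lemma \ref{l2}(a) gives $P>0$. By (H1),
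\[
\ker\Upsilon_i=\ker R_i\cap\ker D_i\subset\ker B_i\cap\ker D_i\subset\ker M_i' .
\]
So the regular condition holds. By \eqref{square}, $S_i\ge0$, and $\ker L_i$ consists of the pairs with $S_i\xi=0$ and $\eta-K_i\xi\in\ker\Upsilon_i$. Since $B_i$ vanishes on $\ker\Upsilon_i$,
\[
\mathbb C^n=\mathcal E_i(\lambda)=(F_i-\lambda I)\ker S_i\qquad(\re\lambda>0).
\]
Hence $S_i=0$, and no such $\lambda$ is an eigenvalue of $F_i$. \qed

\subsection{Appendix D: Proof of Theorem \ref{t1}}

Consider the $2n$ test data $(i,\xi)$ with $\xi$ in the standard basis. Choose a stabilizing control for each, with states $x^k$ and running costs $\ell^k$. Fix $T\ge h$ such that $\sum_k\E|x^k(T)|^2\le\frac12$. For any subsolution, summing \eqref{key} over these trajectories gives
\[
\gamma\le\frac\gamma2+\sum_k\int_0^T\ell^k\,dt .
\]
The last term is finite and does not depend on the subsolution. Since $0\le Z_i\le\Gamma_i$ and $0\le P\le\Gamma_1$, the set of subsolutions is bounded, hence compact.

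Take a subsolution of largest trace. Any change made by (O1) or (O2) would increase the trace. So by Lemma \ref{l3} it solves \eqref{ric}, $P>0$, and the eigenvalues of $F_i$ have real parts $\le0$.

To see that $Z_i>0$, we use an elementary fact:
\begin{equation}\label{ker}
Y,H\ge0,\quad F'Y+YF+H\le0\quad\Longrightarrow\quad F\ker Y\subset\ker Y\subset\ker H .
\end{equation}
Indeed, if $Y\xi=0$, then $(F'Y+YF)[\xi]=0$, so $H\xi=0$. As $F'Y+YF\le0$, we also get $(F'Y+YF)\xi=0$, that is, $YF\xi=0$.

Apply \eqref{ker} to \eqref{lyap}. If $Z_i$ were singular, its kernel would contain an eigenvector $\xi$ of $F_i$ with $H_i\xi=0$. The eigenvalue has real part $\le0$ and $P>0$, so $\xi$ and $\eta=K_i\xi$ would violate (H2). Hence $Z_i>0$. \qed

\subsection{Appendix E: Proof of Theorem \ref{t2}}

Steps 1 and 2 show that, under (H), any positive definite solution gives an optimal stabilizing feedback and is the only such solution. Together with Theorem \ref{t1}, this proves the criterion for systems satisfying (H). Step 3 proves the last sentence of the theorem. Step 4, needed only for singular weights, derives (H) from unique solvability.

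We use the following standard estimate. Let $dy=(Fy+f)dt+g\,dw$ for $t\ge h$, with $F$ Hurwitz, $\E|y(h)|^2<\infty$ and $f,g\in L^2$. Variation of constants and dominated convergence give, for some $a,c>0$,
\begin{equation}\label{decay}
\E|y(t)|^2\le ce^{-at}+c\int_h^te^{-a(t-s)}\,\E\big(|f(s)|^2+|g(s)|^2\big)\,ds\longrightarrow0 .
\end{equation}

\emph{Step 1: stability.} Assume (H) and fix a positive definite solution. If $F_i\xi=\lambda\xi$ with $\xi\neq0$, then $2(\re\lambda)Z_i[\xi]=-H_i[\xi]$ by \eqref{lyap}. So $\re\lambda\le0$. Then (H2), with $\eta=K_i\xi$, gives $H_i[\xi]>0$, whence $\re\lambda<0$. Thus $F_1$ and $F_2$ are Hurwitz.

The feedback \eqref{fb} means $v_i=K_i\hat x_i$ for $t\ge h$, that is,
\[
v_2(t)=K_2e^{F_2(t-h)}x_2(h),\qquad
v_1(t)=K_1e^{Ah}x_1(t-h)+K_1\int_{t-h}^te^{A(t-s)}Bv_1(s)\,ds .
\]
Solving this linear Volterra equation and \eqref{split} on successive intervals of length $h$ defines a control. For this control $L_i[\hat x_i,v_i]=0$ when $t\ge h$, so equality in \eqref{key} gives $\int_0^\infty\ell\,dt\le G$. By Lemma \ref{l2}(b), $\sigma,\tilde x\in L^2$. For $t\ge h$,
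\[
dx_1=(F_1x_1-BK_1\tilde x)\,dt+\sigma\,dw,\qquad \dot x_2=F_2x_2 ,
\]
and \eqref{decay} gives $\E|x(t)|^2\to0$.

\emph{Step 2: optimality and uniqueness.} For any stabilizing control, $0\le V(T)\le\gamma\,\E|x(T)|^2\to0$. Let $T\to\infty$ in the equality \eqref{key}, and use \eqref{square} and \eqref{ell}:
\[
J=G-\sum_i\E\int_0^hR_i[v_i]\,dt+\sum_i\E\int_h^\infty\Upsilon_i[v_i-K_i\hat x_i]\,dt .
\]
The last sum is nonnegative and vanishes for \eqref{fb}. The remaining terms equal \eqref{Jstar}, since $\E\,\hat x_i'M_i'v_i=\E\,x_i'M_i'v_i$. This proves optimality.

In particular, $\Gamma_i[\xi]$ is the minimal cost for the test data $(i,\xi)$. So all positive definite solutions have the same $\Gamma_1=P$ and the same $\Gamma_2$. By \eqref{Gam} they have the same $Z_1$ and $Z_2$.

\emph{Step 3: positive definite control weights.} Let $O_i=\binom{Q_i}{C_i}$. If $A_i\xi=\lambda\xi$ and $O_i\xi=0$, then the real and imaginary parts of $\varepsilon_ie^{\lambda t}\xi$ are zero-input trajectories with $Q_1x_1=Q_2x_2=0$. So $\xi=0$ by Assumption \ref{a2}. When $R_1,R_2>0$, this proves (H2), and (H1) is trivial.

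By the Hautus test and pole placement, it also gives matrices $\Theta_i$ such that $A_i+\Theta_iO_i$ is Hurwitz. Suppose that $R_1,R_2>0$ and $J<\infty$. Then $v_i$, $Q_ix_i$ and $\sigma$ are in $L^2$, the last by Lemma \ref{l2}(b). So are $C_ix_i+D_iv_i$, which are the centred part and the mean of $\sigma$. Hence $O_ix_i\in L^2$, and the drift of $x_i$ is $(A_i+\Theta_iO_i)x_i$ plus a process in $L^2$. By \eqref{decay}, every control of finite cost is stabilizing. Thus \eqref{fb} is optimal among all controls.

\emph{Step 4: necessity of} (H). Let $(Z_1^\circ,Z_2^\circ,P^\circ)$ be the unique positive definite solution, and mark its associated matrices with $\circ$. If $R_i\eta=0$ and $D_i\eta=0$, then $\Upsilon_i^\circ\eta=0$. The regular condition gives $0=(M_i^\circ)'\eta=Z_i^\circ B_i\eta$. This proves (H1).

Suppose that $\lambda_0,\xi_0,\eta_0$ violate (H2) for the index $j$. Let $\mathcal S$ be the set of subsolutions with
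\[
\tfrac12Z_i^\circ\le Z_i\le Z_i^\circ\quad(i=1,2),\qquad P\le P^\circ,\qquad Z_j[\xi_0]=\tfrac12Z_j^\circ[\xi_0].
\]
It is compact, and it contains $\frac12(Z_1^\circ,Z_2^\circ,P^\circ)$ by convexity. We claim that (O1), and (O2) with small $\delta$, preserve $\mathcal S$. Granting this, an element of largest trace in $\mathcal S$ is a positive definite solution by Lemma \ref{l3}. It has $Z_j\ne Z_j^\circ$, contrary to uniqueness.

For (O1) the claim follows from $\Gamma_1\le\Gamma_1^\circ=P^\circ$. For (O2), fix a triple in $\mathcal S$ and $\re\lambda>0$. By \eqref{L},
\[
0\le L_j[\xi_0,\eta_0]=2(\re\lambda_0)Z_j[\xi_0]\le0 .
\]
So $(\lambda_0-\lambda)\xi_0\in\mathcal E_j(\lambda)$, and (O2) does not change $Z_j[\xi_0]$.

It remains to preserve $Y:=Z_i^\circ-Z_i\ge0$. By \eqref{L} and $P\le P^\circ$, for all $\xi$,
\[
0=L_i^\circ[\xi,K_i^\circ\xi]\ \ge\ 2\re\,\xi^*YF_i^\circ\xi+L_i[\xi,K_i^\circ\xi].
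\]
By \eqref{ker}, $\ker Y$ is $F_i^\circ$-invariant and $L_i[\xi,K_i^\circ\xi]=0$ on it. Moreover $F_i^\circ-\lambda I$ is invertible, by \eqref{lyap} and $Z_i^\circ>0$. Hence
\[
\ker Y=(F_i^\circ-\lambda I)\ker Y\subset\mathcal E_i(\lambda).
\]
The vector $\zeta$ in (O2) is therefore orthogonal to $\ker Y$, and $\delta\re(\zeta\zeta^*)\le Y$ for small $\delta$. This proves the claim, and with it (H2). \qed

\end{document}
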